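# Magnitude Is Worth $\sqrt n\log n$ Layers: The Worst-Case Depth of the Forest Residual in Refinement-Bounded Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

MagResPE is a node positional encoding given by the ridge-regularized correction to the magnitude weighting of a forest. It was proposed as a complement to random walk encodings. Yet once the walk horizon reaches the diameter, it adds no distinguishing power to a sufficiently deep model. We show that it saves depth, and we determine how much. Our results are worst-case and hold for each fixed scale $q\in(0,1)$ and ridge $\lambda>0$. They concern models of unrestricted width whose layers are bounded by colour refinement with pair encodings, a class that includes GRIT.

On graphs with at most $n$ vertices, approximating the residual at every vertex takes $\Theta(\sqrt n\log n)$ layers. The upper bound uses walks of length $O(\log n)$ and has error $1/n$. The lower bound holds for error $n^{1/5}$, on graphs of diameter at most four, and for models that receive walks of all lengths. For maximum degree $\Delta\ge3$ and $q>1/(\Delta-1)$, the depth is $n^\theta$ up to polylogarithmic factors, where
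$$\theta=\frac{\log (q(\Delta-1))}{\log (q(\Delta-1)^2)}.$$
This lower bound holds for a small constant root-mean-square error. The upper bounds follow from a general theorem: $O(\sqrt n\log n)$ refinement rounds approximately determine every polynomially bounded equilibrium with bounded pair interactions and a fixed strong monotonicity constant. The magnitude residual shows that this number of rounds is optimal.

## 1 Introduction

A Graph Transformer sees the structure of its input through positional encodings (PEs). These are usually compared by the graphs that they allow a model to distinguish (Zhang et al., 2023; Black et al., 2024). Such a comparison gives the model as many layers as it needs. It therefore assigns no value to an encoding that the model could eventually compute for itself.

MagResPE (Anonymous, 2027) is a clear instance. It supplies each node with the correction to a forest reference in the magnitude equations of Leinster (2019). Its authors add it to the relative random walk probabilities (RRWP) of GRIT (Ma et al., 2023) and report lower mean error. They also separate it from rooted summaries of finite-horizon RRWP. As they point out, this does not cover the full RRWP tensor, arbitrary transformers, or unbounded horizons. They also find that their horizon exceeds the diameter of 99.69% of the ZINC graphs. On such graphs, a sufficiently deep RRWP model determines the residual exactly (Proposition 1).

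This leads us to a quantitative form of their complementarity question: *how many layers does a Graph Transformer with random walk encodings need in order to reproduce one channel of MagResPE?*

We answer it up to a constant factor on general graphs, and up to polylogarithmic factors under a degree bound. The answer barely depends on the horizon. A logarithmic horizon attains the optimal order of depth, and an infinite horizon does not improve it.

**Contributions.** For fixed $q$ and $\lambda$, and for the models of Section 3.2:

- We prove that colour refinement approximates polynomially bounded, strongly monotone equilibria with bounded interactions in $O(\sqrt n\log n)$ rounds, although it can take linearly many rounds to stabilize (Theorem 2, Corollary 3).
- We prove that approximating the magnitude residual at every vertex takes worst-case depth $\Theta(\sqrt n\log n)$. The lower bound holds with complete walk, distance and eigenspace information (Theorem 4).
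- We determine the depth exponent for every degree bound $\Delta\ge3$ and scale $q>1/(\Delta-1)$. We construct connected graphs that no model below this depth, up to polylogarithmic factors, can distinguish, although a simple statistic of the residual differs by a constant (Theorem 5).

## 2 Related Work

### 2.1 Structural encodings and refinement depth

Transformers with pair encodings are governed by a generalized colour refinement (Zhang et al., 2023). Complete walk and spectral encodings have been compared in this framework (Black et al., 2024; Zhang et al., 2024). Flora et al. (2026) separate truncated encodings. They also show that biharmonic distance can save linearly many rounds over resistance distance in sparse message passing.

The closest result to ours is by Gai et al. (2025). Answering a question of Arvind et al. (2024), they show that spectral refinement can need linearly many rounds. Their examples are based on a path with parallel edges and use the parity technique of Cai et al. (1992) and Fürer (2001). We use the same parity gadget. Their separations are exact and give no numerical margin for a prescribed encoding. Obtaining a margin is the main task in our lower bounds, and it changes the answer from $n$ to $\sqrt n\log n$.

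### 2.2 Magnitude and equilibrium problems

Leinster (2019) developed graph magnitude, including its value on forests and its behaviour under one-point joins. The residual, and its vanishing on forests, are due to Anonymous (2027).

Stable colourings are known to reduce linear systems and convex programs exactly (Grohe et al., 2014; Zhu & Chen, 2026). Theorem 2 concerns colourings that are far from stable. Its hypothesis is the strong monotonicity used in equilibrium networks (Winston & Kolter, 2020). Its proof combines two classical ideas: the smaller-half count of Hopcroft (1971), and exponential decay for inverses of banded operators (Combes & Thomas, 1973; Demko et al., 1984). Our first lower bound reuses each vertex logarithmically often, an idea that also appears in the running-time lower bound of Berkholz et al. (2017).

## 3 Preliminaries and Motivation

### 3.1 Graph notation and the forest residual

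Graphs are finite, simple and undirected. We write $A$ for the adjacency matrix, $d_v$ for degrees and $D(u,v)$ for distances. Unmarked norms are Euclidean or operator norms. Fix $q\in(0,1)$ and $\lambda>0$. Positive constants $c,C$ may change between occurrences and depend only on the parameters declared fixed.

The kernel, forest reference, defect and residual are
$$Z(u,v)=q^{D(u,v)},\qquad b(v)=1-\frac{q\,d_v}{1+q},\qquad e=\mathbf 1-Zb,\qquad r=(Z^2+\lambda I)^{-1}Ze,$$
with $q^\infty=0$. The MagResPE channel is $\operatorname{sgn}(r)\log(1+|r|/q^2)$. This map is invertible, so a model that receives the channel knows $r(v)$ before its first layer.

Put $\eta=\sqrt\lambda$, $z=\mathrm i\eta$ and $\omega=(Z-z)^{-1}e$. Since $Z$ is real symmetric,
$$r=\operatorname{Re}\omega,\qquad Z(b+\omega)=\mathbf 1+z\omega,\qquad \|\omega\|\le\|\mathbf 1\|/\eta+\|b\|. \tag{1}$$
The last bound uses $\|(Z-z)^{-1}\|\le1/\eta$ and $\|(Z-z)^{-1}Z\|\le1$.

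### 3.2 Pair encodings and depth-$L$ models

With $P$ the random walk matrix, horizon-$h$ RRWP is $\Psi_h(u,v)=[I,P,\dots,P^h]_{uv}$.

Our lower bounds allow a stronger encoding. The *complete walk encoding* $\Psi_*(u,v)$ lists, for every finite sequence of degrees, the number of walks from $u$ to $v$ with that sequence. It determines $D(u,v)$ and every $\Psi_h(u,v)$. It also determines the $(u,v)$ entry of every power of the adjacency matrix, the Laplacian and the normalized Laplacian, and hence of their eigenspace projections.

For a pair encoding $\psi$, let $\mathrm{col}_0(v)$ consist of $\psi(v,v)$ and any attribute of $v$. Define
$$\mathrm{col}_{t+1}(v)=\Big(\mathrm{col}_t(v),\ \{\!\{(\psi(v,u),\psi(u,v),\mathrm{col}_t(u)):u\in V\}\!\}\Big).$$
A *$\psi$-model of depth $L$* outputs at each vertex $v$ an arbitrary function of $\mathrm{col}_L(v)$. The function may depend on the size bound $n$.

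This definition covers message passing and global attention with pair biases, at any width. It also covers GRIT at inference, because GRIT updates a pair state from that state and its two endpoint states. Conversely, on the finitely many graphs with at most $n$ vertices, injective multiset aggregation realizes every such function with $L$ layers (Xu et al., 2019; Zhang et al., 2023).

### 3.3 Why depth is the relevant resource

**Proposition 1.** *Let $G$ and $H$ have at most $n$ vertices each, and let all their finite distances be at most $h$. Vertices with equal $\Psi_h$-colours after $2n+2$ rounds have equal residuals.*

This is an instance of the known principle that stable colourings determine linear systems. A proof is included in Appendix A.2. It shows that any separation from complete RRWP must be a statement about bounded resources.

## 4 Equilibrium Encodings: Approximate Convergence of Refinement

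Let $V$ have $n\ge2$ elements. Let $\mathcal P_0,\mathcal P_1,\dots$ be partitions of $V$, each refining the previous one. Over $\mathbb R$ or $\mathbb C$, let $\mathcal V_t$ be the space of vectors that are constant on the classes of $\mathcal P_t$, and let $\Pi_t$ be the orthogonal projection onto it. Consider
$$\Phi(x)_v=(Kx)_v+\varphi_v(x_v), \tag{2}$$
where $K$ is a matrix and the $\varphi_v$ are scalar functions. For $\mu>0$, call $\Phi$ *$\mu$-strongly monotone* if $\operatorname{Re}\langle\Phi(x)-\Phi(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

**Theorem 2.** *Suppose that $\Phi$ is $\mu$-strongly monotone, that $K\mathcal V_t\subseteq\mathcal V_{t+1}$ for all $t$, and that $\varphi_v$ depends only on the $\mathcal P_0$-class of $v$. Write $K=K'+K''$ with $|K''_{uv}|\le\kappa$. Let $L\ge2$ be even, and let $B>0$ satisfy*
$$B\ge\|K'\|+\frac{8\kappa\, n\log_2n}{L}.$$
*If $\Phi(x)=0$, then*
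$$\|x-\Pi_Lx\|\le(1+2\mu/B)^{-L/8}\,\|x\|.$$

A matrix with bounded entries can have norm of order $n$. The theorem replaces that norm by a quantity of order $n\log n/L$. The reason is that most rounds of a long refinement split off few vertices, and small sets interact weakly. Appendix A.1 gives the proof.

**Corollary 3.** *Fix $\mu,\gamma>0$ and $t_0\ge0$. Suppose that, on every graph with at most $n$ vertices, a node encoding $x$ with $\|x\|\le n^\gamma$ is the zero of a $\mu$-strongly monotone map (2). Suppose that $K_{uv}$ is a function of $\psi(u,v)$ with $|K_{uv}|\le1$, and that $\mathrm{col}_{t_0}(v)$ determines $\varphi_v$. Then a $\psi$-model of depth $O(\sqrt n\log n)$ computes $x$ within $n^{-\gamma}$ at every vertex.*

Kernel ridge regression with a bounded positive semidefinite kernel is one example, also when a differentiable separable convex penalty is added. The vector $\omega$ is another, with $K=\mathrm iZ$.

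## 5 How Many Layers Does MagResPE Replace?

### 5.1 General graphs

**Theorem 4.** *Fix $q\in(0,1)$ and $\lambda>0$. There are $c,C>0$ such that the following hold for all large $n$.*

*(a) A $\Psi_h$-model with $h\le C\log n$ and depth at most $C\sqrt n\log n$ computes $r$ within $1/n$ at every vertex of every graph with at most $n$ vertices.*

*(b) There is a graph with at most $n$ vertices and diameter at most four on which every $\Psi_*$-model of depth at most $c\sqrt n\log n$ has error greater than $n^{1/5}$ at some vertex.*

In particular, Corollary 3 is optimal up to its constant. No encoding satisfying its hypotheses has a larger order of worst-case depth than the magnitude residual.

The lower bound uses a difference between counting walks and taking shortest paths. Consecutive blocks of vertices are linked through two signs. Walk counts add the contributions of the two signs, whereas distance records whether at least one sign agrees. This Boolean OR has a nonzero Fourier coefficient at the product of the signs. The magnitude equations transmit that product along the entire chain, while refinement transmits it a bounded number of links per round. Appendix A.5 gives the construction.

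### 5.2 Bounded degree and the scale-dependent exponent

**Theorem 5.** *Fix $\Delta\ge3$, $q\in(1/(\Delta-1),1)$ and $\lambda>0$. Put*
$$\alpha=\frac{\log(1/q)}{\log(\Delta-1)},\qquad \theta=\frac{1-\alpha}{2-\alpha}=\frac{\log (q(\Delta-1))}{\log (q(\Delta-1)^2)}.$$
*There are $c,C>0$ such that the following hold for all large $n$.*

*(a) A $\Psi_h$-model with $h\le C\log n$ and depth at most $Cn^\theta\log n$ computes $r$ within $1/n$ at every vertex of every graph with at most $n$ vertices and maximum degree at most $\Delta$.*

*(b) There are connected graphs $G^+,G^-$ of equal order at most $n$ and maximum degree at most $\Delta$, each with at least a fraction $c$ of its vertices marked, with these properties:*

- *With the marks as attributes, their multisets of $\Psi_*$-colours agree for $n^\theta/(\log n)^C$ rounds.*
- *The standard deviations of $r$ over their marked vertices differ by at least $c$.*
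- *Every $\Psi_*$-model of depth at most $n^\theta/(\log n)^C$ has root-mean-square error at least $c$ on one of them.*

Thus pooling alone separates $G^+$ from $G^-$ by a constant margin when MagResPE is supplied. Without it, a model with complete RRWP needs polynomial depth to separate them at all. The proof is in Appendices A.6 and A.7.

### 5.3 Consequences for the fixed scale bank

Table 1 evaluates $\theta$ at the eight scales used by Anonymous (2027). For $q\le1/(\Delta-1)$, depth $O(\log^2n)$ suffices (Appendix A.2), so the exponent is zero.

Table 1: Worst-case depth exponents, rounded to three decimals.

| Maximum degree | $q\le0.21$ | $0.34$ | $0.52$ | $0.74$ | $0.95$ |
|---|---|---|---|---|---|
| 3 | 0 | 0 | 0.054 | 0.361 | 0.481 |
| 4 | 0 | 0.018 | 0.288 | 0.421 | 0.488 |
| unrestricted | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

## 6 Conclusion

Relative to complete random walk information, the magnitude residual contributes no distinguishing power at unbounded depth. In the worst case it nevertheless replaces $\Theta(\sqrt n\log n)$ refinement layers. Under a degree bound, the scale $q$ moves the exponent continuously between $0$ and $1/2$. Approximation depth therefore separates encodings that distinguishing power treats as equivalent.

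## A Proofs

### A.1 Approximate convergence of refinement

*Proof of Theorem 2.* Put $f_t=\Pi_tx-\Pi_{t-1}x$ and $E_t=\|x-\Pi_tx\|^2$. Then $E_{t-1}-E_{t+1}=\|f_t\|^2+\|f_{t+1}\|^2$.

For $t\ge1$, the vector $\Phi(\Pi_tx)-Kf_t$ lies in $\mathcal V_t$, so it is orthogonal to $x-\Pi_tx$. Also $Kf_t\in\mathcal V_{t+1}$. Strong monotonicity at $x$ and $\Pi_tx$ therefore gives
$$\mu E_t\le-\operatorname{Re}\langle\Phi(\Pi_tx),x-\Pi_tx\rangle=-\operatorname{Re}\langle Kf_t,f_{t+1}\rangle. \tag{3}$$

In each class of $\mathcal P_{t-1}$, select a largest subclass belonging to $\mathcal P_t$. Let $s_t$ count the elements outside the selected subclasses. Whenever an element is counted, its class shrinks by a factor of at least two. Hence
$$\sum_ts_t\le n\log_2n.$$

The vector $f_t$ sums to zero on each class of $\mathcal P_{t-1}$ and is constant on the selected subclass. Its $\ell_1$ mass on that subclass is therefore at most its mass on the rest of the class. By Cauchy–Schwarz, $\|f_t\|_1\le2\sqrt{s_t}\|f_t\|$. Consequently
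$$|\langle Kf_t,f_{t+1}\rangle|\le\big(\|K'\|+2\kappa(s_t+s_{t+1})\big)\|f_t\|\,\|f_{t+1}\|.$$

Among the $L/2$ odd integers $t<L$, at least $L/4$ satisfy $s_t+s_{t+1}\le4n\log_2n/L$. For each of them, (3) yields
$$\mu E_{t+1}\le\mu E_t\le\tfrac B2(E_{t-1}-E_{t+1}),$$
that is, $E_{t+1}\le E_{t-1}/(1+2\mu/B)$. The sequence $E_t$ is nonincreasing and $E_0\le\|x\|^2$, which proves the theorem. □

### A.2 Upper bounds

*Proof of Corollary 3.* Take any two of the graphs, possibly equal. On the disjoint union of their vertex sets, use the direct sum of the two maps $\Phi$. Let $\mathcal P_t$ be the partition by $\mathrm{col}_{t_0+t}$, computed within each graph. The refinement rule gives $K\mathcal V_t\subseteq\mathcal V_{t+1}$.

Apply Theorem 2 with $K'=0$ and $\kappa=1$. For $L\ge\sqrt n\log n$ we may take $B=C\sqrt n$. If $L$ is a sufficiently large multiple of $\sqrt n\log n$, then $\|x-\Pi_Lx\|\le n^{-\gamma}/2$.

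Thus any two vertices with the same $\mathrm{col}_{t_0+L}$ have values within $n^{-\gamma}$ of each other. For each colour, let the model output the value at one vertex with that colour. □

*Proof of Theorems 4(a) and 5(a).* Let $h=\lceil4\log n/\log(1/q)\rceil$. Obtain $\tilde Z$ from $Z$ by setting the entries at distance greater than $h$ to zero. Define $\tilde e$ and $\tilde\omega$ from $\tilde Z$ and the same $b$. Since $b+\omega=(Z-z)^{-1}(\mathbf 1-zb)$, the resolvent identity gives
$$\|\omega-\tilde\omega\|\le\eta^{-2}nq^h\|\mathbf 1-zb\|=O(n^{-3/2}).$$

The entry $\tilde Z(u,v)$ is a function of $\Psi_h(u,v)$. The degree of $v$ is determined by $\mathrm{col}_1(v)$, so $\tilde e(v)$ is determined by $\mathrm{col}_2(v)$. The vector $\tilde\omega$ has norm $O(n^{3/2})$ and is the zero of the $\eta$-strongly monotone map
$$\Phi(x)=\mathrm i\tilde Zx+\eta x-\mathrm i\tilde e.$$
Corollary 3 with $\gamma=t_0=2$ proves Theorem 4(a).

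For Theorem 5(a), change only the decomposition of $K=\mathrm i\tilde Z$. Put $s=n^{1-\theta}$, so that $s^{1-\alpha}=n^\theta$. Let $K'$ keep the entries at distance at most $\lceil\log_{\Delta-1}s\rceil$. Its absolute row and column sums are $O(s^{1-\alpha})$, and we may take $\kappa=s^{-\alpha}$. For $L\ge n^\theta\log n$, Theorem 2 then applies with $B=Cn^\theta$. A sufficiently large multiple of $n^\theta\log n$ gives the required error. □

If $q\le1/(\Delta-1)$, the row sums of $\tilde Z$ are at most $1+2h$. Taking $K'=K$ gives the depth $O(\log^2n)$ used in Section 5.3.

*Proof of Proposition 1.* Use the same disjoint union, now with $\tilde Z=Z$ and $t_0=2$. There are at most $2n$ classes, so $\mathcal P_{t+1}=\mathcal P_t$ for some $1\le t\le2n$. Then $f_{t+1}=0$, and (3) gives $E_t=0$. □

### A.3 Parity gadgets and moving twists

Let $M_i$ be the set of eight assignments of signs to $a_{i-1},a'_{i-1},a_i,a'_i$ such that
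$$a_{i-1}a'_{i-1}=a_ia'_i=:\chi_i.$$
Under the uniform distribution on $M_i$, any two of these five functions are independent uniform signs. Negating $a_{i-1}$ and $a_i$ permutes $M_i$ and negates $\chi_i$. We call this permutation the *flip* of $M_i$.

Suppose that disjoint vertex sets $W,W'$ carry a sign $a$ that is balanced on each, and that their vertices are adjacent exactly when the signs agree. A *twist* replaces agreement by disagreement. It preserves degrees and changes $A$ by $-(ff'^{\top}+f'f^{\top})$, where $f=a\mathbf 1_W$ and $f'=a\mathbf 1_{W'}$.

A *degree projection* is the coordinate projection onto the vertices of one degree.

**Lemma 6.** *Let $G'$ arise from $G$ by twists whose vectors $f,f'$ lie in a subspace $\mathcal U$. Suppose that $\mathcal U$ is invariant under $A$ and all degree projections. If all vectors in $\mathcal U$ vanish at $v$, then $\Psi_*^G(u,v)=\Psi_*^{G'}(u,v)$ for every $u$.*

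*Proof.* The operators are symmetric, so $\mathcal U^\perp$ is also invariant. The two adjacency matrices agree on $\mathcal U^\perp$, and $\delta_v\in\mathcal U^\perp$. Every product of adjacency matrices and degree projections therefore has the same column $v$ in both graphs. These columns contain all the counts in $\Psi_*(\cdot,v)$. □

**Lemma 7.** *Let $\pi_j:V(G)\to V(H)$, for $j_0\le j\le j_1$, be attribute-preserving bijections. Suppose that for every $v$ and every $j_0<j<j_1$ there is $j'\in\{j-1,j,j+1\}$ with*
$$\pi_{j'}v=\pi_jv,\qquad \Psi_*^G(u,v)=\Psi_*^H(\pi_{j'}u,\pi_{j'}v)\quad\text{for all }u.$$
*Then $\pi_j$ preserves $\mathrm{col}_t$ whenever $j_0+t<j<j_1-t$.*

*Proof.* For $t=0$, take $u=v$. For the induction step, fix $v$ and choose $j'$. By induction, $\pi_{j'}$ preserves $\mathrm{col}_t$. It preserves $\Psi_*(\cdot,v)$ by hypothesis, and $\Psi_*(v,\cdot)$ by reversal of walks. It therefore matches the multisets that define $\mathrm{col}_{t+1}(v)$ and $\mathrm{col}_{t+1}(\pi_jv)$. □

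### A.4 Eliminating pendant gadgets

A *gadget* is a rooted clique $K_{m+1}$ with $m\ge0$, or a graph $J^+$ obtained from a gadget $J$ by adding a new root adjacent to the old one. Put $g=1-q^2$.

**Lemma 8.** *Each gadget $J$ has constants $\sigma(J),\tau(J)$ with the following property. If $G$ is obtained from $G_0$ by identifying the roots of gadgets $J_u$ with distinct vertices $u$, then on $V(G_0)$,*
$$(Z_{G_0}-z)\omega_G+Z_{G_0}\nu=e_{G_0},\qquad \nu(u)=\sigma(J_u)\,\omega_G(u)-\tau(J_u), \tag{4}$$
*with $\nu=0$ at the other vertices. For $K_{m+1}$,*
$$\sigma=\frac{-mq^2z}{(1-q)(1+mq)-z},\qquad \tau=-\frac{(m-1)(1-q-z)}{(1+q)z}\,\sigma. \tag{5}$$
*The passage from $J$ to $J^+$ acts by*
$$\sigma^+=q(1+\sigma)\rho(\sigma),\qquad \tau^+=\rho(\sigma)\tau,\qquad \rho(\sigma)=\frac{q}{1+\mathrm ig(1+\sigma)/\eta}. \tag{6}$$
*Every $\sigma(J)$ lies in $\mathcal Q=\{\operatorname{Re}\sigma\ge0,\ \operatorname{Im}\sigma\le0\}$. On $\mathcal Q$ we have $|\rho|\le q$ and $-\pi/2<\arg\rho<0$.*

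*Proof.* Write $w=b_G+\omega$ and define
$$\nu(u)=-\frac{q\deg_{J_u}(u)}{1+q}+\sum_{v\in J_u\setminus u}q^{D(u,v)}w(v).$$
All paths from $J_u$ to $G_0$ pass through $u$. On $V(G_0)$ we therefore have $Z_Gw=Z_{G_0}(b_{G_0}+\omega+\nu)$. Together with (1), this gives the first equation in (4).

For a clique, $w$ is constant on the $m$ non-root vertices $v$, by symmetry. Subtracting $q$ times row $u$ of (1) from row $v$ gives
$$(1-q)(1+mq)\,w(v)=1-q+z(\omega(v)-q\omega(u)).$$
Substitute $\omega(v)=w(v)-1+mq/(1+q)$ and $\nu(u)=mq\big(w(v)-1/(1+q)\big)$ to obtain (5).

For $J^+$, let $o$ be the old root. By induction, $\nu(o)=\sigma\omega(o)-\tau$, where $\nu(o)$ is defined from $J$. The definition of $\nu(u)$ and the same row subtraction give
$$\nu(u)=q(\omega(o)+\nu(o)),\qquad g(\omega(o)+\nu(o))=z(\omega(o)-q\omega(u)). \tag{7}$$
Eliminating $\omega(o)$ gives (6).

Formula (5) lies in $\mathcal Q$, and $\sigma^+=q^2/\big((1+\sigma)^{-1}+\mathrm ig/\eta\big)$ preserves $\mathcal Q$. On $\mathcal Q$, the denominator of $\rho$ has real part at least one and positive imaginary part. □

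In particular, (7) shows that a leaf $o$ attached at $u$ has $\omega(o)=\rho(0)\omega(u)$, and $\rho(0)$ is not real.

### A.5 The lower bound for general graphs

*Proof of Theorem 4(b).*

**Construction.** Let $m=8^k$ be the largest power of eight with $m^2\le n$. Put $p=\lfloor\delta m\rfloor$ and $N=pk$, where $\delta>0$ is a small constant. Then $N=\Theta(\sqrt n\log n)$.

Take an Euler tour of a connected simple $2k$-regular graph on $p$ vertices, for example a circulant. Write its vertex sequence as $B_1,\dots,B_N$. Each of the $p$ vertices occurs $k$ times. Any three consecutive terms are distinct, and no unordered pair occurs consecutively twice.

Replace each of these vertices $B$ by the *block* $\prod_{i:B_i=B}M_i$, which has $m$ elements. Add the following *hubs*:

- For each $1\le i<N$ and each of the variables $a_i,a'_i$, add one hub for each value. Join it to the elements of $B_i\cup B_{i+1}$ with that value.
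- For each block, add a hub adjacent to the whole block.
- Add hubs $u_\pm$ adjacent to the elements of $B_1$ with $\chi_1=\pm1$, and hubs $v_\pm$ adjacent to the elements of $B_N$ with $\chi_N=\pm1$.

Add one apex adjacent to all hubs, and call the result $G_0$. Obtain $G_1$ by attaching a leaf $v'_\pm$ to each of $v_\pm$. Obtain $G$ from $G_1$ by gluing $K_{m'+1}$ at $u_+$, where $m'\in\{m,2m\}$ is chosen below. For small $\delta$ and large $n$, the graph $G$ has at most $n$ vertices. Its diameter is at most four.

**Equal colours.** For $1\le j<N$, let $\pi_j$ flip every coordinate $M_i$ with $i>j$, exchange the two $a_i$-hubs for every $i>j$, and exchange $v_+,v'_+$ with $v_-,v'_-$. It preserves adjacency except for one twist, between the $a_j$-hubs and $B_{j+1}$.

Let $\mathcal U$ be spanned by three vectors: the sign $a_j$ on $B_j$, on $B_{j+1}$, and on its two hubs. The independence noted in Appendix A.3 makes $\mathcal U$ invariant under $A$. Degrees are constant on each of the three supports. Lemma 6 therefore applies to every vertex outside these supports.

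For a vertex in $B_{j+1}$ use $j'=j-1$. For a vertex in $B_j$, or an $a_j$-hub, use $j'=j+1$. Since three consecutive blocks are distinct, these choices satisfy Lemma 7. Hence $v_+$ and $v_-$ have equal colours for $N/3$ rounds, and so do $v'_+$ and $v'_-$.

**A large source.** Apply Lemma 8 with base graph $G_1$, and write $\nu=\nu(u_+)$. Equation (4) gives $\omega_G(u_+)=\omega_{G_1}(u_+)-\vartheta\nu$, where $\vartheta$ is a diagonal entry of $(Z_{G_1}-z)^{-1}Z_{G_1}$. Thus $|\vartheta|\le1$ and
$$(1+\sigma\vartheta)\nu=\sigma\big(\omega_{G_1}(u_+)-\tau/\sigma\big).$$
By (5), $|\sigma|$ lies between two positive constants, and the values of $\tau/\sigma$ for $m'=m$ and $m'=2m$ differ by at least $m/2$. One of these choices therefore gives $|\nu|\ge cm$. Fix it.

**Transmission.** In $G_0$, distinct hubs are at distance 2. A hub and a block vertex are at distance 1 or 3. Two distinct block vertices are at distance 2 if they share a hub, and at distance 4 otherwise.

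Extend $\chi_i$ by zero outside $B_i$, and put $\chi_0=\delta_{u_+}-\delta_{u_-}$ and $\chi_{N+1}=\delta_{v_+}-\delta_{v_-}$. These $N+2$ vectors are orthogonal. With $Z=Z_{G_0}$ and $\beta=gq^2m/4$,
$$\begin{aligned}
Z\chi_0&=g\chi_0+gq\chi_1,\\
Z\chi_1&=g\chi_1+\tfrac12gqm\,\chi_0-\beta\chi_2,\\
Z\chi_i&=g\chi_i-\beta(\chi_{i-1}+\chi_{i+1})\qquad(1<i<N),
\end{aligned} \tag{8}$$
and symmetrically for $\chi_N$ and $\chi_{N+1}$.

To check this, note first that $\chi_i$ sums to zero. This gives the term $g\chi_i$ on $B_i$, and zero at the apex. The sum of $\chi_i$ over the neighbours of a hub vanishes, except at $u_\pm$ for $i=1$ and at $v_\pm$ for $i=N$, where it is $\pm m/2$.

Next let $v$ lie in a block linked to $B_i$. It is at distance 4 from exactly the $m/4$ elements of $B_i$ that disagree with it in both variables of the link. On this set $\chi_i$ is balanced, unless the link joins the indices $i$ and $i\pm1$. In that case $\chi_i$ equals $\chi_{i\pm1}(v)$ on the set, which gives the coefficient $-(q^2-q^4)m/4$. Unlinked blocks receive zero. The formula for $Z\chi_0$ follows directly from the distances.

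The vectors $\mathbf 1$ and $b_{G_0}$ are orthogonal to this invariant subspace, and hence so is $e_{G_0}$. Apply (4) with base graph $G_0$ and project onto the subspace. Let $y_i$ be the coefficient of $\chi_i$ in $\omega_G$, and let $\sigma_1=\sigma(K_2)$. Put $\hat y_0=y_0+\nu/2$. We obtain
$$\begin{aligned}
\tfrac12gqm\,y_N&=-(g(1+\sigma_1)-z)\,y_{N+1},\\
\beta y_{N-1}&=(g-z)y_N+gq(1+\sigma_1)y_{N+1},\\
\beta(y_{i-1}+y_{i+1})&=(g-z)y_i\qquad(1<i<N),\\
gq\,\hat y_0&=\beta y_2-(g-z)y_1,\\
z\nu/2&=-(g-z)\hat y_0-\tfrac12gqm\,y_1.
\end{aligned}$$
The first two lines give $|y_N|,|y_{N-1}|\le C|y_{N+1}|/m$. In the third line, each backward step multiplies the maximum modulus of two consecutive terms by at most $1+C/m$. The last two lines then give
$$|\nu|\le C\exp(CN/m)\,|y_{N+1}|.$$
The constants here do not depend on $\delta$, and $N/m\le\delta\log_8m$. For small $\delta$ we conclude that $|y_{N+1}|\ge c\sqrt m\ge cn^{1/4}$.

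Finally,
$$r(v_+)-r(v_-)=2\operatorname{Re}y_{N+1},\qquad r(v'_+)-r(v'_-)=2\operatorname{Re}\big(\rho(0)y_{N+1}\big).$$
Because $\rho(0)$ is not real, one of these differences has modulus at least $cn^{1/4}>2n^{1/5}$. A model of depth at most $N/3$ gives the corresponding two vertices the same output. □

### A.6 Bounded-degree connectors

The hubs above have large degree. We replace them by graphs in which many terminals are nearly as close as the degree bound permits.

**Lemma 9.** *Fix $\Delta$ and $q$ as in Theorem 5. For every large power of two $s$, there is a connected graph $F$ of maximum degree at most $\Delta$ with a set $Y$ of leaves, which is one orbit of a group of automorphisms, such that*
$$|V(F)|\le3|Y|\le Cs\log^2s,\qquad S:=\sum_{y'\in Y}q^{D_F(y,y')}\ge\frac{s^{1-\alpha}}{(\log s)^C}\quad(y\in Y).$$

*Proof.* Put $\ell=1+\lceil\log_{\Delta-1}s\rceil$. Take $4\ell^2$ vertices with $\Delta$ half-edges each, and pair the half-edges uniformly at random (Bollobás, 1980). Start along one fixed half-edge and, at each subsequent vertex, choose one of the other $\Delta-1$ half-edges.

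There are at least $s$ choice sequences for a walk of length $\ell$. For a fixed sequence, each step has conditional probability at most $1/(2\ell)$ of being the first to revisit a vertex. Some pairing therefore gives at least $s/2$ self-avoiding paths.

At least $p=\lceil s/(8\Delta\ell^2)\rceil$ of these paths end along the same half-edge. Keep the union of $p$ such paths and identify their two common endpoints to a vertex $o$. This gives a connected multigraph in which $o$ has degree two and lies on $p$ cycles of length $\ell$ with distinct edge sets.

Label the edges independently and uniformly by elements of $\Gamma=\mathbb F_2^{\log_2s}$. Two distinct cycles have the same label sum with probability $1/s$. Some labelling therefore has at least $p-\binom p2/s\ge p/2$ distinct sums.

Form the covering graph in which an edge $uv$ with label $\gamma'$ joins $(u,\gamma)$ to $(v,\gamma+\gamma')$. Merge parallel edges and keep the component of $(o,0)$. The translations preserving this component act transitively on its copies of $o$, and the component has at most $4\ell^2$ vertices per copy. At least $p/2$ copies lie within distance $\ell$ of $(o,0)$.

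Join each copy of $o$ to the root of its own complete binary tree of depth $j=\lceil\log_2(4\ell^2)\rceil$. Let $Y$ be the set of leaves of these trees. The symmetry and size bounds follow, and
$$S\ge\tfrac p2\,q^{\ell+2j+2}\ge s^{1-\alpha}/(\log s)^C.\qquad\square$$

### A.7 The lower bound for bounded degree

*Proof of Theorem 5(b).*

**The ring.** Let $N$ be a large multiple of 16, and read indices modulo $N$. A *fibre* is either some $M_i$ or the set of all sign assignments to a list of variables. We write the list in brackets and distinguish copies by subscripts. The empty list gives a single vertex. To join two fibres is to join the assignments that agree on all common variables.

Define $R$ by joining consecutive fibres in the following chains, for each $i$ and each letter $x\in\{a,a'\}$:
$$\begin{gathered}
M_i\ -\ [x_{i-1},x_i]_1\ -\ [x_{i-1},x_i]_2\ -\ [x_{i-1},x_i]_3,\\
[x_{i-1},x_i]_3\ -\ [x_i]_1\ -\ [x_i]_2\ -\ [x_i]_3\ -\ [x_i,x_{i+1}]_3,\\
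[x_{i-1},x_i]_2\ -\ [x_i]_4\ -\ [\ ]_{x,i}.
\end{gathered}$$
The *hubs* are the vertices of the fibres $[x_i]_2$ and $[\ ]_{x,i}$. Hubs and elements of the $M_i$ have degree two, and all other vertices have degree three. The graph $R$ is connected and bipartite. Deleting the joins $[x_i]_2-[x_i]_3$ divides it into *sites*, where site $i$ contains $M_i$.

Let $H$ be the set of hubs, and take $(F,Y)$ from Lemma 9. Let $G_0$ be the subgraph of the Cartesian product $R\,\square\,F$ induced on
$$(V(R)\times Y)\cup(H\times V(F)).$$
It is connected and has maximum degree at most $\Delta$. Mark the set $M=\bigcup_iM_i\times Y$. Then $|V(G_0)|\le C|M|$.

**An invariant subspace.** Consider the group of sign changes of the variables that multiply every product $a_ia'_i$ by one common sign. It acts on $G_0$ by automorphisms. Call a vector *odd* if each group element multiplies it by that common sign.

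Every unmarked vertex is fixed either by negating all $a_i$ or by negating all $a'_i$. Odd vectors therefore vanish outside $M$. The group is transitive on each $M_i$. Hence the odd vectors that are also invariant under the symmetries of $(F,Y)$ form the space $\mathcal X=\operatorname{span}\{\chi_i\}$, where $\chi_i$ is now supported on $M_i\times Y$. The kernel $Z=Z_{G_0}$ commutes with automorphisms, so it preserves $\mathcal X$.

Let $D^\circ(u,v)=\min_{o\in H}\big(D_R(u,o)+D_R(o,v)\big)$. For $y,y'\in Y$, the distance between $(u,y)$ and $(v,y')$ is $D_R(u,v)$ if $y=y'$. Otherwise it is $D_F(y,y')+D^\circ(u,v)$, because the $F$-coordinate can change only at a hub. For $u\in M_i$ and $v\in M_j$ there are three cases.

- If $j=i$, then $D^\circ(u,v)=8$, through $[\ ]_{a,i}$. The distance $D_R(u,v)$ does not depend on $N$.
- If $j=i+1$, then $D^\circ=D_R$. This distance is 10 if $u,v$ agree in $a_i$ or $a'_i$, and 12 otherwise. Indeed, each of the two shortest sequences of fibres preserves one of these variables, a two-step detour through $[a_{i-1}]_3$ changes $a_i$, and $R$ is bipartite.
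- If $i,j$ have cyclic distance $d\ge2$, then $D^\circ=D_R=6+4d$. The variables needed at the destination can be chosen freely along the way.

Summing against $\chi_j$ gives
$$Z\chi_i=\zeta\chi_i-\beta(\chi_{i-1}+\chi_{i+1}),\qquad \beta=2S(q^{10}-q^{12}), \tag{9}$$
where $\zeta\in[-8,8]$ depends only on $q$.

On $\mathcal X$, the $\zeta$-eigenspace is spanned by the coefficient sequences $\cos(\pi i/2)$ and $\sin(\pi i/2)$. Let $\Pi$ be the orthogonal projection onto it. Every other eigenvalue differs from $\zeta$ by at least $2\beta\sin(2\pi/N)\ge8\beta/N$.

**The two graphs.** Let $I_1=\{0,4,\dots,N/4-4\}$, $I_2=I_1+N/2$ and $I=I_1\cup I_2$. Put
$$\xi^\pm=\sum_{i\in I_1}\chi_i\pm\sum_{i\in I_2}\chi_i,\qquad U^\pm=\{v\in M:\xi^\pm(v)=1\}.$$
Attach a pendant path of $k$ edges to every marked vertex, and call this graph $G^0$. Obtain $G^\pm$ by gluing a triangle to the far end of each path based in $U^\pm$. The constant $k\ge1$ is chosen below. Both graphs have maximum degree at most $\Delta$, and they have the same order, at most $Ck|M|$.

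**Equal colours.** For $N/4\le j\le N/2-2$, let $\pi_j$ negate all unprimed variables on the sites $j+1,\dots,j+N/2$. Pendant gadgets move with their base vertices. This interval contains $I_2$ and avoids $I_1$, so $\pi_j$ is a mark-preserving bijection from $V(G^+)$ to $V(G^-)$. It preserves adjacency except for twists between the copies of $[a_l]_2$ and $[a_l]_3$, where $l\in\{j,j+N/2\}$.

Regard as fibres of $G^+$ the copies of the fibres of $R$, one for each $F$-coordinate, together with the layers of the paths over each $M_i\times\{y\}$. Let $\mathcal U$ be spanned by the vectors $a_l\mathbf 1_W$, for these two values of $l$ and all fibres $W$ carrying $a_l$.

These fibres lie in sites $l$ and $l+1$, which carry no triangles, so degrees are constant on them. On an adjacent fibre, $A(a_l\mathbf 1_W)$ is a multiple of $a_l$ if that fibre carries $a_l$, and is zero otherwise. Thus Lemma 6 applies outside these sites.

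For a vertex in site $l$ take $j'=j+1$, and for a vertex in site $l+1$ take $j'=j-1$. Lemma 7 shows that $G^+$ and $G^-$ have equal colour multisets for $N/10$ rounds.

**The triangles as weak sources.** Let $(\sigma_k,0)$ be the constants of Lemma 8 for the path, and $(\sigma'_k,\tau_k)$ those for the path ending in a triangle. By (5) and (6), $\tau_k\ne0$. The map in (6) satisfies
$$\sigma^+-(\sigma')^+=\rho(\sigma)\rho(\sigma')(\sigma-\sigma').$$
It is therefore a contraction of $\mathcal Q$, and both $\sigma_k$ and $\sigma'_k$ converge to its fixed point $\sigma_\infty$. Comparing with the recurrence for $\tau_k$ gives
$$|\sigma'_k-\sigma_k|\le Cq^k|\tau_k|,\qquad \tau_{k+1}/\tau_k\to\rho(\sigma_\infty). \tag{10}$$
Until $k$ is fixed, all constants below are independent of $k$, $N$ and $s$.

Let $\Lambda$ be the diagonal matrix equal to $1+\sigma_k$ on $M$ and to $1$ elsewhere. We have $\|\Lambda^{-1}\|\le1$ and
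$$|\operatorname{Im}\langle(Z-z\Lambda^{-1})f,f\rangle|\ge\eta|1+\sigma_k|^{-2}\|f\|^2.$$
Hence $Z\Lambda-z=(Z-z\Lambda^{-1})\Lambda$ has an inverse of norm at most $C$. It follows that
$$T:=(Z\Lambda-z)^{-1}Z=\big(I+z(Z\Lambda-z)^{-1}\big)\Lambda^{-1}$$
satisfies $\|T\|\le C$, where $I$ in this display is the identity matrix. Subtracting (4) for $G^0$ from (4) for $G^\pm$ gives, on $V(G_0)$,
$$\omega^\pm-\omega^0=T\Big[\mathbf 1_{U^\pm}\big(\tau_k-(\sigma'_k-\sigma_k)\omega^\pm\big)\Big].$$

Write $\|f\|_M^2=|M|^{-1}\sum_{v\in M}|f(v)|^2$ and $\hat\tau_k=\tau_k/|\tau_k|$. By (1), $\|\omega^\pm\|\le C\sqrt{k|M|}$. Also $\mathbf 1_{U^\pm}=\frac12(\mathbf 1_{M_I}+\xi^\pm)$, where $M_I$ is the set of marked vertices in the sites of $I_1\cup I_2$. Using (10), we obtain in the norm $\|\cdot\|_M$
$$\frac{r^\pm-r^0}{|\tau_k|}=f_0+\tfrac12\operatorname{Re}(\hat\tau_kT\xi^\pm)+O(q^k\sqrt k), \tag{11}$$
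where $f_0=\frac12\operatorname{Re}(\hat\tau_kT\mathbf 1_{M_I})$.

The vector $f_0$ is the same for both graphs and has $\|f_0\|_M\le C$. It is invariant under the sign changes, so it is orthogonal to $\mathcal X$. The residual $r^0$ is constant on $M$, because rotations, sign changes and the symmetries of $F$ together act transitively on $M$.

**The variance gap.** On an eigenvector of $Z$ in $\mathcal X$ with eigenvalue $x$, the operator $T$ acts by
$$t(x)=\frac{x}{(1+\sigma_k)x-z}.$$
Put $t_0=t(\zeta)$ and $t_\infty=1/(1+\sigma_k)$. Then $|t(x)-t_\infty|\le\eta/|x|$. For $N\le\beta/2$, the spectral gap following (9) gives
$$T\xi^\pm=t_0\Pi\xi^\pm+t_\infty(\xi^\pm-\Pi\xi^\pm)+O(N/\beta)$$
in $\|\cdot\|_M$. All indices in $I_1\cup I_2$ are multiples of four, so
$$\|\xi^\pm\|_M^2=\tfrac18,\qquad \|\Pi\xi^+\|_M^2=\tfrac1{32},\qquad \Pi\xi^-=0.$$
Vectors in $\mathcal X$ have mean zero. Taking variances over $M$ in (11) therefore yields
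$$\frac{\operatorname{Var}_Mr^+-\operatorname{Var}_Mr^-}{|\tau_k|^2}=\frac{\Xi_k}{128}+O\big(q^k\sqrt k+N/\beta\big), \tag{12}$$
where
$$\Xi_k=\operatorname{Re}\big(\hat\tau_k(t_0-t_\infty)\big)\,\operatorname{Re}\big(\hat\tau_k(t_0+t_\infty)\big).$$

We claim that $\limsup_k|\Xi_k|>0$. Over the common denominator $(1+\sigma_k)((1+\sigma_k)\zeta-z)$, the numbers $t_0-t_\infty$ and $t_0+t_\infty$ have numerators $z$ and $2(1+\sigma_k)\zeta-z$. Since $\zeta$ is real, $z$ is nonzero and imaginary, and $\operatorname{Re}\sigma_\infty\ge0$, both numbers converge to finite nonzero limits.

If $\Xi_k\to0$, the unit numbers $\hat\tau_k$ must therefore approach a union of two lines through the origin. Among any three consecutive terms, two would then lie near the same line. But by (10) and Lemma 8, successive terms rotate by an angle tending to a value in $(-\pi/2,0)$. Neither this angle nor its double is a multiple of $\pi$. This contradiction proves the claim.

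**Choice of parameters.** The number $\Xi_k$ does not depend on $N$ or $s$. We can therefore fix a large $k$, and then a small $\delta>0$, so that the right side of (12) is bounded away from zero whenever $N\le\delta\beta$. Both variances are bounded, so the standard deviations also differ by a constant. With $k$ fixed, $M$ is a constant fraction of the vertices.

By Lemma 9, we may choose such an $N$ with $s^{1-\alpha}/(\log s)^C\le N\le s^{1-\alpha}$. The graphs then have at most $Cs^{2-\alpha}\log^2s$ vertices. Take the largest power of two $s$ for which this is at most $n$. Then $N/10\ge n^\theta/(\log n)^C$.

A model of depth at most $N/10$ produces the same multiset of outputs on the marked vertices of both graphs. Standard deviation is 1-Lipschitz in $\|\cdot\|_M$, so the model has constant root-mean-square error on one of the graphs. □

## B Limitations

The theorems are worst-case statements and do not establish the cause of any benchmark improvement. Their constants depend on $q$ and $\lambda$, and on $\Delta$ when it is fixed. The upper bounds control depth, but not width, numerical precision or learnability. The lower bounds do not cover models with node identifiers, layers that combine triples of vertices, or additional encodings that $\Psi_*$ does not determine. Theorem 4(b) concerns the maximum error over vertices. In Theorem 5 the exponent is exact, but a polylogarithmic gap remains.
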